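\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\en}{\varepsilon_n}

\begin{document}

\title{Sharp bounds for estimating the metric spatial median on surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The metric spatial depth of a fixed point can always be estimated at the root-$n$ rate. We show that this property does not extend to the deepest point. Consider a bounded density on a complete Riemannian surface with a unique, non-degenerate deepest point, at which the density is continuous and positive and the mean spatial sign is non-zero. Then the sample deepest point is asymptotically normal at the rate $\sqrt{n/\log n}$, and no estimator has a better local minimax rate. For $\beta$-H\"older densities we also find the exact minimax constant, construct an estimator attaining it, and show that the sample deepest point has efficiency $1/(\beta+1)$. The conditions can be met on every complete surface except the Euclidean plane, and on the sphere they hold for an open and dense set of smooth positive densities. Under similar regularity conditions, the rate is $\sqrt n$ on manifolds of higher dimension and $n^{1/3}$ on the legs of a tripod.
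\end{abstract}

\textbf{Keywords}: Directional data, Minimax lower bound, Object data, Statistical depth

\section{Introduction}

This work studies how accurately the center of a distribution can be estimated when centrality is measured by the \textit{metric spatial depth} of Virta (2026). For a distribution $P$ on a metric space $(\X,d)$ and independent $X_1,X_2\sim P$, this depth is
\begin{align}\label{eq:depth}
D(\mu;P):=1-\E\, c(X_1,X_2;\mu),\qquad
c(x,y;\mu):=\frac{d^2(x,\mu)+d^2(y,\mu)-d^2(x,y)}{2d(x,\mu)d(y,\mu)},
\end{align}
with $c:=0$ if $\mu\in\{x,y\}$. Note that $|c|\le1$. We call a maximizer $\theta(P)$ of the depth a \textit{metric spatial median}.

Virta (2026, Theorem 8; we use the numbering of the arXiv version) shows that the sample depth is root-$n$ consistent at each fixed point, and proposes the maximizers as a topic for further study. Zamanifarizhandi and Virta (2026) examine them by simulation, on spheres among other spaces, and prove consistency of the deepest point for the related metric Oja depth. Consistency results are also available for the metric half-space and lens depths (Dai and Lopez-Pintado, 2023; Geenens et al., 2023). More is known in a Euclidean space. There $\theta(P)$ is the classical spatial median, whose sample version is root-$n$ consistent and asymptotically normal under mild conditions (Chaudhuri, 1996), and the sample depth converges uniformly at a dimension-free root-$n$ rate (Gnettner et al., 2026). Root-$n$ limits are also the usual outcome for maximizers of U-processes (Arcones et al., 1994). We are not aware of an earlier rate or lower bound for the maximizer of \eqref{eq:depth} in a curved space.

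It turns out that the root-$n$ rate fails already on the ordinary sphere. To describe the result, let $\X$ be a surface, let $P$ have density $f$, and let $-H$ be the Hessian of the depth at $\theta=\theta(P)$. Denote by $s$ the mean of the unit vector pointing from $\theta$ towards a random observation. Under the regularity conditions of Section \ref{sec:median}, the sample median $\hat\theta_n$ satisfies, in normal coordinates,
\begin{align}\label{eq:main}
\sqrt{\frac{n}{\log n}}\,(\hat\theta_n-\theta)\rightsquigarrow\mathcal N_2(0,\Sigma),\qquad
\Sigma:=\frac{\pi}{2}f(\theta)\,H^{-1}\big(\|s\|^2I_2+2ss'\big)H^{-1}.
\end{align}
The logarithm appears because an observation at a small distance $r$ from $\theta$ affects the gradient of the depth by an amount of order $\|s\|/r$, and $1/r$ just fails to be square integrable in two dimensions. In the plane the effect is hidden, since there $s=0$ for every such $P$. No other complete surface has this property.

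Slow rates on spheres are known for Fr\'echet means (Eltzner and Huckemann, 2019), but they are caused by a vanishing Hessian, whereas our $H$ is non-singular. A closer analogue is Wicksell's problem in stereology, where the rate $\sqrt{n/\log n}$ and smoothness-dependent minimax constants also occur (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998; Gili et al., 2024). From that literature we borrow the idea of building least favorable perturbations by truncating a score that is not square integrable.

Our contributions are as follows:
\begin{itemize}
\item We derive the limiting distribution of $\hat\theta_n$ for regular distributions on any complete manifold of dimension at least two. No moment, curvature or support conditions are needed (Section \ref{sec:limit}).
\item For regular distributions on surfaces with $s\neq0$, we prove that no estimator improves on the rate in \eqref{eq:main} in the local minimax sense. For $\beta$-H\"older densities, the best covariance matrix is exactly $\Sigma/(\beta+1)$ (Sections \ref{sec:lower} and \ref{sec:efficient}).
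\item We show that such distributions exist on every complete surface other than the plane, and that they are generic on the sphere, the projective plane and flat tori. We also show that on a tripod the loss can be a power of $n$ (Section \ref{sec:examples}).
\end{itemize}
All proofs are in the appendix.

\section{Metric spatial median}\label{sec:median}

Except in Section \ref{sec:tripod}, $\X$ is a complete, connected, smooth Riemannian manifold without boundary, of dimension $p\ge2$, and $d$ is its geodesic distance. We call $\X$ a \textit{surface} if $p=2$. Densities are taken with respect to the volume measure. Let $\sgn_\mu(x)$ be the initial unit velocity of the shortest geodesic from $\mu$ to $x$. It is defined for $x\neq\mu$ outside the cut locus of $\mu$, which is a closed null set. The \textit{mean spatial sign} is $S(\mu;P):=\E\,\sgn_\mu(X)$.

If $P$ has no atoms, the depth is non-negative, continuous and vanishes at infinity (Virta, 2026, Theorems 3, 4 and 6), so a maximizer exists. When there are several, $\theta(P)$ denotes an arbitrary fixed choice. We say that $P$ is \textit{regular} if
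\begin{enumerate}
\item[(i)] $D(\cdot;P)$ has a unique maximizer $\theta$,
\item[(ii)] $P$ has a bounded density $f$ that is continuous and positive at $\theta$, and
\item[(iii)] in normal coordinates at $\theta$, we have $D(z;P)=D(0;P)-z'Hz/2+o(\|z\|^2)$ for a positive definite matrix $H$.
\end{enumerate}
For regular $P$, we identify the points near $\theta$ with their normal coordinates and write $s:=S(\theta;P)$.

Throughout, we abbreviate $a=d(x,\mu)$, $b=d(y,\mu)$, $e=d(x,y)$, $u=\sgn_\mu(x)$ and $v=\sgn_\mu(y)$. As $\partial c/\partial a=1/b-c/a$ and $\nabla_\mu a=-u$, we have
\begin{align}\label{eq:psi}
\psi_\mu(x,y):=-\nabla_\mu c(x,y;\mu)=\frac{v-cu}{a}+\frac{u-cv}{b}.
\end{align}
The effect of an observation $x$ on the gradient of the depth is thus governed by the \textit{score} $\xi_\mu(x):=2\E\,\psi_\mu(x,X)$. Our first result describes its singularity.

\begin{lemma}\label{lem:score}
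Let $P$ have a bounded density. Then $D(\cdot;P)$ is continuously differentiable with gradient $\E\,\psi_\mu(X_1,X_2)$. Take normal coordinates at any point and let $s$ be the mean spatial sign there. Then $\|\xi_z(x)\|\le C\{1+1/d(x,z)\}$ for $z$ near $0$ and, as $x,z\to0$ with $x\neq z$,
\begin{align}\label{eq:score}
\E\, c(x,X;z)=\frac{s'(x-z)}{\|x-z\|}+o(1),\qquad
\xi_z(x)=\phi(x-z)+o\Big(\frac1{\|x-z\|}\Big),
\end{align}
where
\[
\phi(x):=\frac{2}{\|x\|}\Big(I_p-\frac{xx'}{\|x\|^2}\Big)s .
\]
\end{lemma}

\section{Sample metric spatial median}

Let $P_n$ be the empirical distribution of a random sample $X_1,\dots,X_n$. The sample depth can be discontinuous at the observations, so we let $\hat\theta_n$ be any measurable point with $D(\hat\theta_n;P_n)\ge\sup_\mu D(\mu;P_n)-n^{-2}$. We write
\[
\en:=\sqrt{(\log n)/n}\quad\mbox{if } p=2,\qquad \en:=1/\sqrt n\quad\mbox{if } p\ge3 .
\]

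\subsection{Limiting distribution of $\hat\theta_n$}\label{sec:limit}

\begin{theorem}\label{theo:clt}
Let $P$ be regular. Then $\hat\theta_n\to\theta$ in probability. Moreover,
\begin{enumerate}
\item[(i)] if $p=2$, then \eqref{eq:main} holds;
\item[(ii)] if $p\ge3$, then $\sqrt n(\hat\theta_n-\theta)\rightsquigarrow\mathcal N_p(0,H^{-1}\mathrm{Cov}\{\xi_\theta(X)\}H^{-1})$.
\end{enumerate}
\end{theorem}

The matrix $\Sigma$ is positive definite whenever $s\neq0$, and in this case $\hat\theta_n$ is not root-$n$ consistent on a surface. If $s=0$, part (i) says only that the error is $o_p(\en)$.

\subsection{A lower bound for all estimators}\label{sec:lower}

We next show that the slow rate cannot be avoided by changing the estimator. Let $P$ be regular on a surface, and fix $\beta,L>0$ and a small closed ball $B$ around $\theta$ on which $f\ge f(\theta)/2$. With $m=\lceil\beta\rceil-1$, the H\"older norm $\|w\|_{C^\beta}$ is the sum of the supremum norms of the derivatives of $w$ of orders $0,\dots,m$ and the $(\beta-m)$-H\"older constants of those of order $m$. Let $\mathcal U_n(M)$ consist of the distributions with a density $f+w$ such that
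\[
w \mbox{ is supported in } B,\qquad \|w\|_{C^\beta}\le L,\qquad \int w^2\le M^2/n .
\]
Given a bounded, continuous, non-decreasing loss $\ell:[0,\infty)\to[0,\infty)$, the local minimax risk of a sequence $T=(T_n)$ of estimators is
\[
R(T):=\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{Q\in\mathcal U_n(M)}\E_Q\,\ell\big\{d(T_n,\theta(Q))/\en\big\}.
\]

\begin{theorem}\label{theo:lower}
Let $P$ be a regular distribution on a surface with $s\neq0$, and let $Z\sim\mathcal N_2(0,\Sigma)$.
\begin{enumerate}
\item[(i)] Every sequence of estimators satisfies $R(T)\ge\E\,\ell(\|Z\|/\sqrt{\beta+1})$. This remains true if $w$ is required to be infinitely differentiable.
\item[(ii)] The sample median satisfies $R(\hat\theta)=\E\,\ell(\|Z\|)$.
\end{enumerate}
\end{theorem}

Hence $\hat\theta_n$ has the optimal rate for every $\beta$. Smoothness affects only the constant.

\subsection{An efficient estimator}\label{sec:efficient}

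The bound in Theorem \ref{theo:lower}(i) is attained by smoothing the observations near $\hat\theta_n$ and maximizing the depth again. Fix a locally finite family of relatively compact coordinate discs $U_j$, so small that the coordinates extend smoothly past $\bar U_j$ and $d^2$ is smooth near $\bar U_j\times\bar U_j$. Choose these together with compact sets $C_j\subset U_j$ covering $\X$ and smooth functions $0\le\eta_j\le1$, compactly supported in $U_j$ and equal to one near $C_j$.

Let $K^0$ be an even, smooth, compactly supported function on $\R^2$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. We use the twicing kernel $K:=2K^0-K^0*K^0$, known for its small bias in plug-in estimation (Newey et al., 2004), and set
\[
K_\rho:=\rho^{-2}K(\cdot/\rho),\qquad \rho:=n^{-1/(2\beta+2)}/\log n .
\]
Take the first $j$ with $\hat\theta_n\in C_j$. In the coordinates of $U_j$, define the signed measures
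\[
\sigma_x(dy):=\{1-\eta_j(x)\}\delta_x(dy)+\eta_j(x)K_\rho(y-x)\,dy,\qquad \tilde P_n:=\frac1n\sum_{i=1}^n\sigma_{X_i}.
\]
Extend \eqref{eq:depth} to signed measures by $D(\mu;Q):=1-\iint c\,dQ\,dQ$. Let $\tilde\theta_n$ maximize $D(\cdot;\tilde P_n)$, up to $n^{-2}$, over the ball of radius $1/\log n$ around $\hat\theta_n$. (If $\rho$ is so large that the kernels do not fit in the chart, set $\tilde\theta_n=\hat\theta_n$.) The construction depends on $\beta$ but not otherwise on $P$.

\begin{theorem}\label{theo:efficient}
Let $P$ be a regular distribution on a surface with $s\neq0$ and a locally $\beta$-H\"older density. Then
\[
(\tilde\theta_n-\theta)/\en\rightsquigarrow\mathcal N_2\{0,\Sigma/(\beta+1)\}
\qquad\mbox{and}\qquad R(\tilde\theta)=\E\,\ell(\|Z\|/\sqrt{\beta+1}).
\]
\end{theorem}

Asymptotically, the sample median therefore needs $\beta+1$ times as many observations as the best estimator to reach the same accuracy.

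\section{Three example scenarios}\label{sec:examples}

\subsection{The plane and the other surfaces}

In the Euclidean plane, $D=1-\|S\|^2$ (Virta, 2026, Lemma 1) and $S$ vanishes at the spatial median of any density. Thus every regular $P$ has $s=0$. This property characterizes the plane.

\begin{theorem}\label{theo:existence}
Every surface that is not isometric to the Euclidean plane carries a regular distribution with $s\neq0$ and a smooth, compactly supported density.
\end{theorem}

\subsection{Sphere, projective plane and torus}

Directions, axes and pairs of angles take values on the round sphere, the round projective plane and a flat torus, respectively. On these spaces the assumptions of Theorems \ref{theo:lower} and \ref{theo:efficient} describe the typical case. Let $\mathcal F$ be the set of smooth positive densities with the $C^\infty$-topology.

\begin{theorem}\label{theo:generic}
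On each of these surfaces, the densities that are regular and have $s\neq0$ form an open and dense subset of $\mathcal F$.
\end{theorem}

Consequently, root-$n$ estimation is impossible over every non-empty open set of densities, however small.

\begin{corollary}\label{cor:open}
On each of these surfaces, for every non-empty open set $\mathcal V\subset\mathcal F$ there is $\kappa>0$ such that every sequence of estimators satisfies
\[
\liminf_{n\to\infty}\sup_{Q\in\mathcal V}\mathrm{P}_Q\Big\{d(T_n,\theta(Q))\ge\kappa\sqrt{(\log n)/n}\Big\}\ge\frac12 .
\]
\end{corollary}

\subsection{Tripod}\label{sec:tripod}

Finally, let $\X$ consist of three half-lines (legs) glued at their origins, with the path metric. This is a geodesic relative of the British rail example of Virta (2026). We take densities with respect to length and identify the points of the first leg with their distances $t$ from the origin. Let $q(t)$ be the mass of the first leg beyond $t$, so that the mean spatial sign at $t$ is $2q(t)-1$.

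\begin{theorem}\label{theo:tripod}
Let $P$ have a density $f$ and give positive mass to each leg. Assume that $D(\cdot;P)$ has a unique maximizer $\theta>0$, lying on the first leg, that $f$ is continuously differentiable near $\theta$, and that $H:=-D''(\theta;P)>0$. Then $s:=2q(\theta)-1$ and $f(\theta)$ are positive, and the following hold.
\begin{enumerate}
\item[(i)] For a two-sided standard Brownian motion $\mathbb B$,
\[
n^{1/3}(\hat\theta_n-\theta)\rightsquigarrow\{64s^2f(\theta)/H^2\}^{1/3}\,\mathrm{argmax}_h\{\mathbb B(h)-h^2\}.
\]
\item[(ii)] For $\beta\ge1$ and $L>0$, no estimator of $\theta(Q)$ has error $o_p(n^{-\beta/(2\beta+1)})$ uniformly over the distributions $Q$ with a density $f+w$, where $\|w\|_{C^\beta}\le L$ and $w$ is supported in a fixed interval around $\theta$.
\end{enumerate}
\end{theorem}

For an example, spread the masses $1-2\alpha,\alpha,\alpha$ uniformly over the initial unit segments of the legs. By formula \eqref{eq:tripod} in the appendix, the assumptions hold for all small $\alpha>0$, with $\theta\to1/2$ and $H\to8$ as $\alpha\to0$.

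\section{Discussion}

On a surface, the leading term of the variance comes from a vanishing fraction of the sample, the observations closest to the median. Its size depends on $s$, which is zero if, for example, $P$ is invariant under a non-trivial rotation about $\theta$. When $s$ is small, very large samples may be needed before this term dominates. Practical confidence regions would therefore require also the next term of the variance, which we have not derived.

Three further questions remain open. The first is whether the constant in Theorem \ref{theo:efficient} can be attained without knowing $\beta$. The second is whether Theorem \ref{theo:generic} holds on all compact surfaces, as our proof uses a transitive group of isometries to obtain smoothness of the depth. The third is whether the same rate occurs in non-Euclidean normed planes, which are not covered by our Riemannian setting.

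\appendix

\section{Proofs}

We write $Q\varphi=\int\varphi\,dQ$ and denote by $C$ constants not depending on $n$. In normal coordinates, $B_r$ is the ball of radius $r$ around the origin, and $r_0>0$ is a sufficiently small fixed radius. In coordinates we use coordinate gradients and identify $\sgn_z(x)$ with $-\nabla_zd(x,z)$. Formula \eqref{eq:psi} is unaffected by this, and it gives
\begin{align}\label{eq:psibound}
\|\psi_z(x,y)\|\le C(1/a+1/b).
\end{align}
For signed measures, let $\Psi_\mu(\nu,\nu'):=\iint\psi_\mu\,d\nu\,d\nu'$.

\begin{proof}[Proof of Lemma \ref{lem:score}]
Let $\nu,\nu'$ be finite signed measures with bounded densities. Since $p\ge2$, the function $1/a$ is bounded in $L^{3/2}(|\nu|)$, locally uniformly in $\mu$. Hence $\psi_\mu$ is uniformly integrable by \eqref{eq:psibound}. At a given $\mu$ it is continuous in $\mu$ for almost all $(x,y)$, so $\Psi_\mu(\nu,\nu')$ is continuous. Along a given coordinate segment, $c(x,y;\cdot)$ is Lipschitz for almost all $(x,y)$. Integrating \eqref{eq:psi} along the segment and using Fubini's theorem shows that $-\iint c\,d\nu\,d\nu'$ has the gradient $\Psi_\mu(\nu,\nu')$. In the same way, $F(\mu):=\E\{d(X,\mu)-d(X,0)\}$ is continuously differentiable with gradient $-S$.

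Next, for $a,b>0$,
\[
c=\frac{b-e}{a}+\frac{a^2-(b-e)^2}{2ab},
\]
where the last term lies in $[0,a/(2b)]$. As $\E\{1/d(X,z)\}\le C$, we obtain
\[
\E\,c(x,X;z)=\frac{F(z)-F(x)}{a}+O(a),\qquad
\xi_z(x)=\frac{2\{S(z;P)-u\,\E\,c(x,X;z)\}}{a}+O(1).
\]
This proves the bound on $\xi_z$. As $x,z\to0$, we have $a=\{1+o(1)\}\|x-z\|$, $u=(x-z)/\|x-z\|+o(1)$ and $F(z)-F(x)=s'(x-z)+o(\|x-z\|)$, which gives \eqref{eq:score}.
\end{proof}

The proofs of Theorems \ref{theo:clt}--\ref{theo:efficient} share three lemmas. For the first two, let $\rho=\rho_n\to0$ satisfy $\rho\ge n^{-1/2}$. Let $k_n(x,y;z)$ be bounded kernels, symmetric in $(x,y)$ and Lipschitz in $z\in B_{r_0}$, such that
\begin{align}\label{eq:kernel}
\|\nabla_zk_n(x,y;z)\|\le C\{(a\vee\rho)^{-1}+(b\vee\rho)^{-1}\}
\end{align}
wherever the gradient exists. Define
\[
G_n(z):=\iint k_n\,dP\,dP-\iint k_n\,dP_n\,dP_n,\qquad \xi_{n,z}(x):=-2\E\,\nabla_zk_n(x,X;z).
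\]

\begin{lemma}\label{lem:process}
Let $P$ have a bounded density.
\begin{enumerate}
\item[(i)] For $r\le r_0$, we have $\E\sup_{z\in B_r}|G_n(z)-G_n(0)|\le Cr\en$.
\item[(ii)] Let the functions $\phi_n$ satisfy $\|\phi_n\|_{L^{2p}(P)}\le Cn^{1/4}$ and, for every $M$,
\[
\sup_{\|z\|\le M\en}P\|\xi_{n,z}-\phi_n\|^2=o(n\en^2).
\]
Then $G_n(z)-G_n(0)=z'(P_n-P)\phi_n+o_p(\en^2)$, uniformly in $\|z\|\le M\en$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integration in polar coordinates gives, uniformly in $z\in B_{r_0}$,
\begin{align}\label{eq:moments}
\|(a\vee\rho)^{-1}\|_{L^2(P)}\le C\sqrt n\,\en,\qquad
\|(a\vee\rho)^{-1}\|_{L^{2p}(P)}\le C\rho^{-1/2}\le Cn^{1/4}.
\end{align}
For almost every $z$,
\[
\nabla G_n(z)=(P_n-P)\xi_{n,z}-\frac1{n^2}\sum_{i,j}\bar k(X_i,X_j),
\]
where $\bar k$ is $\nabla_zk_n$ centered in both arguments. By Burkholder's inequality, martingale differences satisfy $\|\sum Y_i\|_{L^{2p}}^2\le C\sum\|Y_i\|_{L^{2p}}^2$. We apply this twice to the terms with $i<j$ and use the triangle inequality for those with $i=j$. By \eqref{eq:kernel} and \eqref{eq:moments}, the last term of the display then has $L^{2p}$-norm $O(n^{-3/4})$. Rosenthal's inequality states that
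\[
\|(P_n-P)\varphi\|_{L^{2p}}\le Cn^{-1/2}\|\varphi\|_{L^2(P)}+Cn^{-1+1/(2p)}\|\varphi\|_{L^{2p}(P)}.
\]
For $\varphi=\xi_{n,z}$ and $\varphi=\xi_{n,z}-\phi_n$, its second term is $O(n^{-3/4+1/(2p)})$, which is $o(\en)$ both for $p=2$ and for $p\ge3$. Thus $\nabla G_n(z)$ has $L^{2p}$-norm $O(\en)$ uniformly on $B_{r_0}$. Under the assumptions of (ii), $\nabla G_n(z)-(P_n-P)\phi_n$ has $L^{2p}$-norm $o(\en)$ uniformly on $B_{M\en}$. Both claims now follow by taking expectations in Morrey's inequality, valid for any Lipschitz function $G$,
\[
\sup_{z\in B_r}|G(z)-G(0)|\le Cr\Big(r^{-p}\int_{B_r}\|\nabla G\|^{2p}\Big)^{1/(2p)}.\qedhere
\]
\end{proof}

For a regular $P$ on a surface, define
\begin{align}\label{eq:phin}
A_n:=\{x:\rho\log n\le\|x\|\le1/\log n\},\qquad \phi_n(x):=\phi(x)\mathbb I(x\in A_n),
\end{align}
and $V:=(\pi/2)f(\theta)(\|s\|^2I_2+2ss')$, so that $\Sigma=H^{-1}VH^{-1}$. If $s$ points along the first axis, then $\phi=2\|s\|r^{-1}(\sin^2\alpha,-\sin\alpha\cos\alpha)'$ in polar coordinates $(r,\alpha)$. Hence, with respect to Lebesgue measure,
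\begin{align}\label{eq:polar}
f(\theta)\int_{r_1\le\|x\|\le r_2}\phi\phi'=2V\log(r_2/r_1).
\end{align}
If $\|z\|\le M\en$ and $x\in A_n$, then $\|z\|/\|x\|\le M/\sqrt{\log n}$. By \eqref{eq:score}, we therefore have, for every $M$,
\begin{align}\label{eq:annulus}
\xi_z(x)=\phi(x)+o(1/\|x\|)\quad\mbox{uniformly in } x\in A_n,\ \|z\|\le M\en .
\end{align}

\begin{lemma}\label{lem:surface}
Let $P$ be regular on a surface and let $\log(1/\rho)/\log n\to\gamma>0$.
\begin{enumerate}
\item[(i)] If \eqref{eq:annulus} holds with $\xi_{n,z}$ in place of $\xi_z$, then the functions \eqref{eq:phin} satisfy the assumptions of Lemma \ref{lem:process}(ii).
\item[(ii)] If the sample is drawn from $Q_n$, whose density converges uniformly to $f$, then $(P_n-Q_n)\phi_n/\en\rightsquigarrow\mathcal N_2(0,2\gamma V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The moment bound follows from \eqref{eq:moments}. The set $A_n$ contributes $o(\log n)$ to $P\|\xi_{n,z}-\phi_n\|^2$. Outside $A_n$, either $a\le2\rho\log n$ or $a\ge1/(2\log n)$, and $\|\xi_{n,z}\|\le C\{1+(a\vee\rho)^{-1}\}$. These regions contribute $O(\log\log n)$, proving (i).

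By \eqref{eq:polar}, $Q_n(\phi_n\phi_n')/\log n\to2\gamma V$. Moreover, $Q_n\phi_n=O(1)$ and $\sup\|\phi_n\|=o(\sqrt{n\log n})$. Lindeberg's theorem gives (ii).
\end{proof}

The next lemma is a standard M-estimation argument, cf.\ van der Vaart and Wellner (1996, Theorem 3.2.5).

\begin{lemma}\label{lem:argmax}
Let $P$ be regular and let $D_n=D(\cdot;P)+W_n$, where
\[
\E\sup_{z\in B_r}|W_n(z)-W_n(0)|\le Cr\en\qquad\mbox{for }\en\le r\le r_0.
\]
Assume that $W_n(z)-W_n(0)=z'\Delta_n+o_p(\en^2)$ uniformly on each $B_{M\en}$, where $\Delta_n=O_p(\en)$. If $z_n\to0$ in probability and $D_n(z_n)\ge\max\{D_n(0),D_n(H^{-1}\Delta_n)\}-n^{-2}$ with probability tending to one, then $z_n=H^{-1}\Delta_n+o_p(\en)$.
\end{lemma}

\begin{proof}
For some $\kappa>0$, we have $D(z;P)\le D(0;P)-\kappa\|z\|^2$ on $B_{r_0}$. By Markov's inequality, the probability that some $z\in B_{r_0}$ with $2^j\en<\|z\|\le2^{j+1}\en$ has $D_n(z)\ge D_n(0)-n^{-2}$ is at most $C2^{-j}$. Summing over large $j$ gives $z_n=O_p(\en)$. With $z^*=H^{-1}\Delta_n$, completing the square now yields
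\[
D_n(z_n)-D_n(z^*)=-\tfrac12(z_n-z^*)'H(z_n-z^*)+o_p(\en^2),
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:clt}]
Let $\rho=n^{-1/2}$, and fix a smooth function $0\le\chi\le1$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. The kernel $k_n:=\chi(a/\rho)\chi(b/\rho)c$ satisfies \eqref{eq:kernel}. It equals $c$ when $a,b\ge\rho$, so \eqref{eq:psibound} gives
\begin{align}\label{eq:trunc}
\|\xi_{n,z}(x)-\xi_z(x)\|\le C\rho^{p-1}\qquad\mbox{if } d(x,z)\ge\rho .
\end{align}

Let $W_n:=D(\cdot;P_n)-D(\cdot;P)$. Then
\[
|W_n(z)-G_n(z)|\le2(P_n+P)\{x:d(x,z)\le\rho\}.
\]
For $\rho\le r\le r_0$, cover $B_r$ with $N\le C(r/\rho)^p$ balls of radius $\rho$. The numbers of observations in the doubled balls are binomial with bounded means, and hence have bounded $p$th moments. Their maximum thus has expectation at most $CN^{1/p}$, so
\[
\E\sup_{z\in B_r}|W_n(z)-G_n(z)|\le Cr/\sqrt n .
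\]
For $r=M\en$, the left-hand side is $o(\en^2)$. This is immediate if $p=2$. If $p\ge3$, it is at most $4P(B_{r+\rho})=O(n^{-p/2})$. Consequently, both parts of Lemma \ref{lem:process} hold for $W_n$ in place of $G_n$.

The bound in Lemma \ref{lem:process}(i) used only the boundedness of $f$, so it holds around every point of $\X$. Together with pointwise consistency, it shows that $W_n\to0$ in probability uniformly on compact sets. Since $1-c\le e^2/(2ab)$, any distribution $Q$ and points $o,\mu$ with $d(\mu,o)>r$ satisfy
\begin{align}\label{eq:far}
D(\mu;Q)\le4Q\{x:d(x,o)>r\}+2r^2/\{d(\mu,o)-r\}^2 .
\end{align}
As $D(\theta;P)>0$, this confines $\hat\theta_n$ to a fixed compact set with probability tending to one. Consistency follows from the continuity of $D(\cdot;P)$ and the uniqueness of $\theta$.

If $p=2$, then \eqref{eq:annulus} and \eqref{eq:trunc} verify the assumption of Lemma \ref{lem:surface}(i). Lemma \ref{lem:argmax} gives
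\begin{align}\label{eq:linear}
\hat\theta_n=H^{-1}(P_n-P)\phi_n+o_p(\en),
\end{align}
and Lemma \ref{lem:surface}(ii) with $\gamma=1/2$ proves part (i).

If $p\ge3$ and $z_n\to0$, then $\xi_{n,z_n}\to\xi_0$ almost everywhere, by \eqref{eq:trunc} and the uniform integrability in the proof of Lemma \ref{lem:score}. These functions are bounded in $L^{5/2}(P)$, so they also converge in $L^2(P)$. Hence Lemma \ref{lem:process}(ii) and \eqref{eq:linear} hold with $\phi_n:=\xi_{n,0}$, and $(P_n-P)(\phi_n-\xi_0)=o_p(n^{-1/2})$. The central limit theorem proves part (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Put $\tau:=n^{-1/(2\beta+2)}$, and define $\phi_n$ by \eqref{eq:phin} with any $n^{-1/2}\le\rho\le\tau/\log n$. We first show that every sequence $Q_n\in\mathcal U_n(M)$, with densities $f+w_n$, satisfies
\begin{align}\label{eq:shift}
\theta(Q_n)=H^{-1}\int\phi_nw_n+o(\en).
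\end{align}
On a disc of radius $\tau$, the function $w_n$ differs from its Taylor polynomial by $O(\tau^\beta)$. The equivalence of norms on polynomials of bounded degree therefore gives
\[
\sup|w_n|\le C\tau^{-1}\|w_n\|_{L^2}+C\tau^\beta\le C\tau^\beta.
\]
This bound and the Cauchy--Schwarz inequality show that, for $z\in B_{r_0}$ and $r\le1/2$,
\begin{align}\label{eq:w}
\int_{a\le2\tau}\frac{|w_n|}{a}\le C\tau^{\beta+1}=\frac{C}{\sqrt n},\qquad
\int_{a\ge r}\frac{|w_n|}{a}\le C\sqrt{\frac{\log(1/r)}{n}} .
\end{align}
In particular, $\int|w_n|/a=O(\en)$. The function $W_n:=D(\cdot;Q_n)-D(\cdot;P)$ has the gradient
\[
\nabla W_n(z)=\int\xi_zw_n+\Psi_z(Q_n-P,Q_n-P).
\]
The first term is $O(\en)$, and the second is $O(\en\|w_n\|_{L^1})=o(\en)$. Let $\|z\|\le M'\en$ for a fixed $M'$. By \eqref{eq:w} with $r=1/(2\log n)$, the complement of $A_n$ contributes $o(\en)$ to the first term. Using \eqref{eq:annulus} on $A_n$, we get $\nabla W_n(z)=\int\phi_nw_n+o(\en)$ uniformly in such $z$. Finally, $\sup_\X|W_n|\le2\|w_n\|_{L^1}\to0$, so $\theta(Q_n)\to\theta$. Lemma \ref{lem:argmax}, applied to these non-random functions, gives \eqref{eq:shift}.

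For part (ii), note that the likelihood ratio of $Q_n^{\otimes n}$ to $P^{\otimes n}$ has second moment $(1+\int w_n^2/f)^n=O(1)$. Hence \eqref{eq:linear} remains valid under $Q_n$. Subtracting \eqref{eq:shift} gives
\[
\hat\theta_n-\theta(Q_n)=H^{-1}(P_n-Q_n)\phi_n+o_p(\en).
\]
By Lemma \ref{lem:surface}(ii), the risk converges to $\E\,\ell(\|Z\|)$ along every sequence $Q_n\in\mathcal U_n(M)$. This proves (ii).

For part (i), fix a smooth probability density $\omega$ supported in $B$, and define
\[
\zeta_n(x):=\phi(x)\,\chi(\|x\|/\tau)\{1-\chi(\|x\|\log n)\}-m_n\omega(x),
\]
where the vector $m_n=O(1/\log n)$ is chosen to make $\int\zeta_n=0$. For $t\in\R^2$, let $Q_{n,t}$ have the density $f+w_{n,t}$, where
\[
w_{n,t}:=f(\theta)\,t'\zeta_n/\sqrt{n\log n}.
\]
The function $\zeta_n$ is smooth and its derivatives of order $j$ are $O(\tau^{-1-j})$. Thus $\|\zeta_n\|_{C^\beta}=O(\tau^{-1-\beta})=O(\sqrt n)$ and $\|w_{n,t}\|_{C^\beta}\to0$. By \eqref{eq:polar},
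\[
n\int w_{n,t}^2/f\to t'Jt,\qquad \frac1{\en}\int\phi_nw_{n,t}\to Jt,\qquad J:=\frac{V}{\beta+1}.
\]
For any finite set of values of $t$, the distributions $Q_{n,t}$ therefore belong to $\mathcal U_n(M)$ for some $M$ and all large $n$. By \eqref{eq:shift}, $\theta(Q_{n,t})/\en\to H^{-1}Jt$. The variables $(w_{n,t}/f)(X_i)$ are centered under $P$ and tend to zero uniformly. A Taylor expansion and Lindeberg's theorem give, under $P$,
\[
\log\frac{dQ_{n,t}^{\otimes n}}{dP^{\otimes n}}=t'Y_n-\tfrac12t'Jt+o_p(1),\qquad Y_n\rightsquigarrow\mathcal N_2(0,J).
\]
The matrix $J$ is non-singular because $s\neq0$.

We now use the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that, under this expansion, if $\vartheta_n(t)/\en\to At$ for a matrix $A$, then all $\R^2$-valued estimators satisfy
\[
\sup_{I\ \mathrm{finite}}\liminf_{n\to\infty}\max_{t\in I}\E_{Q_{n,t}}\ell\{\|T_n-\vartheta_n(t)\|/\en\}\ge\E\,\ell(\|Y\|),
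\]
where $Y\sim\mathcal N_2(0,AJ^{-1}A')$. For $A=H^{-1}J$, this covariance matrix is $\Sigma/(\beta+1)$. To cover $\X$-valued estimators, replace $T_n$ by a fixed boundary point of $B$ whenever $T_n\notin B$, and replace $d$ by the Euclidean distance between the coordinates. This changes the loss by $o(1)$ uniformly, since $\theta(Q_{n,t})\to\theta$ and $\ell$ is continuous with a finite limit at infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:efficient}]
With probability tending to one, the selected index is among the finitely many $j$ with $\theta\in C_j$. We show that, for each such fixed $j$, the expansion \eqref{eq:linear} holds for $\tilde\theta_n$, with $\rho=\tau/\log n$ in \eqref{eq:phin}. Its leading term does not depend on $j$. Both claims then follow from Lemma \ref{lem:surface}(ii) with $\gamma=1/(2\beta+2)$, exactly as in the proof of Theorem \ref{theo:lower}(ii).

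Choose $r_0$ so that $\eta_j=1$ on $B_{2r_0}$. Each $\sigma_x$ has total mass one and bounded total variation, and is supported within distance $C\rho$ of $x$. For $x\in B_{2r_0}$, it has a density of order $\rho^{-2}$. Hence $\int d(\cdot,z)^{-1}d|\sigma_x|\le C/(a\vee\rho)$ for $z\in B_{r_0}$, and by \eqref{eq:psibound} the kernel
\[
k_n(x,y;z):=\iint c(\cdot,\cdot;z)\,d\sigma_x\,d\sigma_y
\]
satisfies \eqref{eq:kernel}. Writing $\bar P:=\int\sigma_x\,dP(x)$, we have
\begin{align}\label{eq:split}
D(z;\tilde P_n)-D(z;P)=G_n(z)+\{D(z;\bar P)-D(z;P)\}.
\end{align}

Let $f_1$ be the Lebesgue density of $\eta_jP$ in the chart, and let $\Gamma\varphi:=\varphi-K^0_\rho*\varphi$. The function $f_1$ is compactly supported and $\beta$-H\"older, so the moment conditions give $\sup|\Gamma f_1|\le C\rho^\beta$. The measure $\bar P-P$ has the density $-\Gamma^2f_1=O(\rho^\beta)$. It follows that
\[
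\xi_{n,z}(x)=\int\big[\xi_z(y)+O(\rho^\beta)\{1+1/d(y,z)\}\big]\,d\sigma_x(y).
\]
For $x\in A_n$ and $\|z\|\le M\en$, both $\|z\|$ and $\|y-x\|$ are uniformly $o(\|x\|)$ in this integral. Thus \eqref{eq:score} verifies the assumption of Lemma \ref{lem:surface}(i), and both parts of Lemma \ref{lem:process} apply to $G_n$.

It remains to bound the bias in \eqref{eq:split}. Put $\varphi(x):=\int\psi_z(x,\cdot)\,d(\bar P+P)$. As $K^0$ is even, the gradient of the bias is
\[
\Psi_z(\bar P-P,\bar P+P)=-\int\varphi\,\Gamma^2f_1=-\int(\Gamma\varphi)(\Gamma f_1),
\]
where the integrals are over a fixed compact subset $U'$ of $U_j$. Regarded as functions of $x\in U_j\setminus\{z\}$, the vector $u$ has local Lipschitz constant $C/a$, and $c$ has local Lipschitz constant $C(1/a+1/b)$. For the latter, note that $|\partial c/\partial e|=e/(ab)\le1/a+1/b$. By \eqref{eq:psi}, $\psi_z(x,y)$ then has local Lipschitz constant $C(a^{-2}+b^{-2})$ in $x$. Let $\|h\|\le C\rho$ and let $C'$ be a large constant. We use the Lipschitz bound where $a,b\ge C'\rho$ and \eqref{eq:psibound} elsewhere, obtaining
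\[
\int_{U'}\|\varphi(x+h)-\varphi(x)\|\,dx\le C\rho\log(1/\rho)+C\rho .
\]
The same bound holds for $\int_{U'}\|\Gamma\varphi\|$. The gradient of the bias is therefore $O(\rho^{\beta+1}\log n)=o(n^{-1/2})$, uniformly on $B_{r_0}$.

Finally, $\tilde\theta_n\to\theta$ in probability, and the ball over which it is chosen contains $0$ and $H^{-1}(P_n-P)\phi_n$ with probability tending to one. Lemma \ref{lem:argmax} gives the required expansion.
\end{proof}

For Theorems \ref{theo:existence} and \ref{theo:generic}, we need a perturbation that changes the gradient of the depth without creating a mean spatial sign.

\begin{lemma}\label{lem:balanced}
Let $\X$ be a surface not isometric to the Euclidean plane, and let $\mu\in\X$. There is a distribution $\nu$ with a smooth density, whose support is compact and avoids the cut locus of $\mu$, such that $S(\mu;\nu)=0$ and $\Psi_\mu(\nu,\nu)\neq0$. Consequently, if $P$ has a bounded density and $S(\mu;P)=0$, then $P_t:=(1-t)P+t\nu$ satisfies $S(\mu;P_t)=0$ and $\nabla D(\mu;P_t)\neq0$ for all small $t>0$.
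\end{lemma}

\begin{proof}
The second claim follows from the first, since $\nabla D(\mu;P_t)=\Psi_\mu(P_t,P_t)$ is a polynomial in $t$ that is non-zero at $t=1$.

Let $\Omega$ be the complement of $\mu$ and its cut locus, so that $\psi_\mu$ is continuous on $\Omega^2$. Call a finitely supported signed measure $\nu$ on $\Omega$ \textit{balanced} if $\int\sgn_\mu\,d\nu=0$. It suffices to find a positive balanced $\nu$ with $\Psi_\mu(\nu,\nu)\neq0$. Indeed, we can then normalize $\nu$ and smooth its atoms slightly in geodesic polar coordinates. If all atoms are smoothed with the same symmetric kernel in the angle, the mean sign remains zero.

Assume that no such $\nu$ exists. Every balanced measure is a difference of two positive balanced measures, as is seen by adding a suitable atom to both its positive and its negative part. By polarization, $\Psi_\mu(\nu,\nu')=0$ for all balanced $\nu,\nu'$.

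We first show that the cut locus is empty. Let $g$ be a unit-speed geodesic with $g(0)=\mu$, and let $x=g(a)$ and $y=g(-b)$ precede the cut points in the two directions. The measure $\delta_x+\delta_y$ is balanced and $\psi_\mu$ vanishes on the diagonal, so
\[
0=\psi_\mu(x,y)=(1+c)(1/b-1/a)u .
\]
Thus $d(x,y)=a+b$ whenever $a\neq b$. If $g(a_0)$ were the cut point of $\mu$, letting $a\uparrow a_0$ would show that $g$ is minimizing on $[-b,a_0]$. This is impossible, because $\mu$ is then also the cut point of $g(a_0)$ along the reversed geodesic. Hence $\exp_\mu$ is a diffeomorphism.

Next, let $u,v$ be linearly independent unit vectors. Write $x_a=\exp_\mu(au)$, $y_b=\exp_\mu(bv)$ and $c(a,b)=c(x_a,y_b;\mu)$. The coefficient of $u$ in the equation $\Psi_\mu(\delta_{x_a}-\delta_{x_{a'}},\delta_{y_b}-\delta_{y_{b'}})=0$ gives
\[
\frac{c(a,b)-c(a,b')}{a}=\frac{c(a',b)-c(a',b')}{a'} .
\]
Letting $a'\to\infty$ shows that $c(a,b)$ does not depend on $b$. By symmetry, it does not depend on $a$ either. Letting $a=b\to0$ identifies the constant as $u'v$. Therefore $d(x_a,y_b)=\|au-bv\|$ and, by continuity, $\exp_\mu$ is an isometry from the Euclidean plane. This is a contradiction.
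\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:existence}]
We begin with a smoothness property. Let $\nu,\nu'$ have smooth densities with compact supports avoiding the cut locus of a point $\mu_0$. We claim that $\iint c\,d\nu\,d\nu'$ and $\int d(\cdot,\mu)\,d\nu$ are smooth in $\mu$ near $\mu_0$. In normal coordinates at $\mu_0$, let
\[
\Phi_\mu(x):=x+\eta(x)\{\exp_\mu(E_\mu x)-x\},
\]
where $E_\mu$ is a smooth orthonormal frame extending the coordinate frame at $\mu_0$, and $\eta$ is a smooth cutoff with small support that equals one near $\mu_0$. For $\mu$ near $\mu_0$, this extends by the identity to a diffeomorphism of $\X$. Substitute $\Phi_\mu(x)$ and $\Phi_\mu(y)$ for the variables of integration. The ratio $d(\Phi_\mu x,\mu)/d(x,\mu_0)$ is smooth on the domain of integration, being equal to one for $x$ near $\mu_0$. The function $d^2(\Phi_\mu x,\Phi_\mu y)$ is smooth if $x$ or $y$ is in the support of $\eta$, and otherwise it does not depend on $\mu$. All $\mu$-derivatives of the integrands are therefore bounded by multiples of the integrable function $1/\{d(x,\mu_0)d(y,\mu_0)\}$, proving the claim.

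Let now $Y$ have a smooth, rotationally symmetric density, supported in the Euclidean unit disc and positive at the origin. Its mean spatial sign vanishes only at the origin, where it has the derivative $-A$, with $A:=\E(\|Y\|^{-1})I_2/2$. Its depth $1-\|S\|^2$ thus has a unique maximizer, with Hessian $-2A^2$.

Fix $o\in\X$ and let $P$ be the law of $\exp_o(\lambda Y)$. Dividing distances by $\lambda$ leaves the depth unchanged. In correspondingly rescaled normal coordinates, $P$ is the law of $Y$ and the metric tensor is $g_{ij}(\lambda x)$, which is smooth in $\lambda$ and Euclidean at $\lambda=0$. The previous argument applies with $\lambda$ as an additional parameter. As $\lambda\to0$, the functions $D$ and $S$ and their derivatives hence converge locally uniformly to their Euclidean counterparts. Distant points are controlled by \eqref{eq:far}. For small $\lambda$, it follows that $P$ is regular, that its support avoids the cut locus of $\theta$, and that $S(\cdot;P)$ has a non-singular derivative at $\theta$.

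If $s\neq0$, we are done. Otherwise, take $P_t$ from Lemma \ref{lem:balanced} with $\mu=\theta$. As $t\to0$, its depth converges uniformly to that of $P$. Near $\theta$, both $D$ and $S$ converge with all derivatives. For small $t>0$, the distribution $P_t$ is therefore regular, $\theta(P_t)\to\theta$, and $\theta$ is the only zero of $S(\cdot;P_t)$ in a fixed neighborhood. Since $\nabla D(\theta;P_t)\neq0$, we have $\theta(P_t)\neq\theta$. Hence $S(\theta(P_t);P_t)\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:generic}]
The isometry groups of these surfaces are transitive. Near any $\mu_0$, there are thus isometries $\Phi_\mu$, smooth in $\mu$, with $\Phi_\mu(\mu_0)=\mu$. Then
\[
D(\mu;P)=1-\iint c(x,y;\mu_0)f(\Phi_\mu x)f(\Phi_\mu y)\,dx\,dy,
\]
and a similar formula holds for $\E\,d(X,\mu)$. Hence $D$ and $S$ are smooth, and depend continuously on $f$ in the $C^\infty$-topology. As $\X$ is compact, this proves openness.

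For density, we make four arbitrarily small perturbations of $f$. Each achieves an open property, which the later ones preserve. Below, $w$ ranges over the smooth functions with integral zero. We use the parametric transversality theorem (Hirsch, 1976, Chapter 3) in the following form. If a vector field depends smoothly on a finite-dimensional parameter, and its derivative in the parameter is surjective at every zero, then all its zeros are non-degenerate for almost every value of the parameter.

First, $w\mapsto\int\sgn_\mu\,w$ is surjective for each $\mu$, because no non-trivial linear functional of $\sgn_\mu$ is constant. By compactness, one finite-dimensional space of functions $w$ suffices for all $\mu$. We may thus assume that the zeros of $S$ are non-degenerate. They are then finite in number, and under small perturbations they move continuously and no new ones appear.

Second, we apply Lemma \ref{lem:balanced} at each of these zeros in turn. Afterwards, $S$ and $\nabla D$ have no common zero.

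Third, let $\mu$ be a critical point of $D$. The derivative of $\nabla D(\mu;P)$ in the direction $w$ is $\int\xi_\mu w$. As $S(\mu;P)\neq0$, every non-trivial linear functional of $\xi_\mu$ is essentially unbounded by \eqref{eq:score}, so this derivative is surjective. By compactness and continuity, one finite-dimensional space gives surjectivity at all critical points of all nearby densities. We may thus assume that the critical points of $D$ are non-degenerate, and hence finite in number.

Fourth, suppose that two critical points $\mu_1\neq\mu_2$ have the same depth. The derivative of the difference of the two critical values in the direction $w$ is
\[
-2\int\{\E\,c(x,X;\mu_1)-\E\,c(x,X;\mu_2)\}\,w(x)\,dx .
\]
The second expectation is continuous at $x=\mu_1$, whereas by \eqref{eq:score} the first has different limits in different directions. Their difference is therefore not almost everywhere constant, and some $w$ separates the two values. After finitely many such steps the maximizer is unique. It is non-degenerate by the third step and has $s\neq0$ by the second.
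\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:open}]
By Theorem \ref{theo:generic}, $\mathcal V$ contains a regular density $f$ with $s\neq0$. For some $\beta$ and $L$, it also contains all smooth densities $f+w$ with $w$ supported in $B$ and $\|w\|_{C^\beta}\le L$. Choose $\kappa>0$ with $\mathrm P(\|Z\|\ge2\kappa\sqrt{\beta+1})\ge1/2$, and apply Theorem \ref{theo:lower}(i) to a loss satisfying $\mathbb I(r\ge2\kappa)\le\ell(r)\le\mathbb I(r\ge\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:tripod}]
Let $t>0$ lie on the first leg, and let $|x|$ be the distance of $x$ from the origin. For $x,y\neq t$, the quantity $1-c(x,y;t)$ equals $2$ if exactly one of the points is beyond $t$. It equals $2|x||y|/\{(|x|+t)(|y|+t)\}$ if one point is on the second leg and the other on the third. In all other cases it is zero. Hence
\begin{align}\label{eq:tripod}
D(t;P)=4q(t)\{1-q(t)\}+4m_2(t)m_3(t),\qquad m_j(t):=\int_{\mathrm{leg}\ j}\frac{|x|}{|x|+t}\,dP(x),
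\end{align}
and $D'=4f(2q-1)+4(m_2m_3)'$ near $\theta$. Since $(m_2m_3)'<0$, the equation $D'(\theta;P)=0$ forces $f(\theta)s>0$.

For part (i), let $\Lambda_n$ be the supremum of $|P_n-P|$ over the intervals contained in a leg, so that $\E\Lambda_n^2\le C/n$. Formula \eqref{eq:tripod} holds also for $P_n$, with an error $O(1/n)$ at the observations. Integration by parts shows that the empirical version of $m_j$ has error $O(\Lambda_n)$ uniformly in $t$, and that the same holds for its derivative near $\theta$. Applying the formula on each leg, and pointwise consistency at the origin, gives uniform consistency of the depth and hence consistency of $\hat\theta_n$. Moreover, if $q_n$ is the empirical version of $q$ and $W_n:=D(\cdot;P_n)-D(\cdot;P)$, then near $\theta$,
\[
W_n(t)-W_n(\theta)=-4s\{(q_n-q)(t)-(q_n-q)(\theta)\}+O(|t-\theta|\Lambda_n+\Lambda_n^2+n^{-1}).
\]
The term in braces is an increment of an empirical distribution function minus its mean. Its supremum in absolute value over $|t-\theta|\le r$ has expectation at most $C\sqrt{r/n}$. The argument with dyadic shells in Lemma \ref{lem:argmax} therefore gives $\hat\theta_n-\theta=O_p(n^{-1/3})$. By the weak convergence of the local empirical process,
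\[
n^{2/3}\{D(\theta+hn^{-1/3};P_n)-D(\theta;P_n)\}\rightsquigarrow4s\sqrt{f(\theta)}\,\mathbb B(h)-Hh^2/2
\]
in the topology of uniform convergence on compact sets. The limit is continuous and has an almost surely unique maximizer. Tight sequences of approximate maximizers thus converge to this maximizer in distribution (Kim and Pollard, 1990, Theorem 2.7). Brownian scaling gives the stated constant.

For part (ii), let $\tau:=n^{-1/(2\beta+1)}$, and take a smooth, compactly supported $\omega$ with $\int\omega=0$ and $\omega=1$ on $[-1,1]$. Let $Q_n$ have the density $f+w_n$, where $w_n(t):=\lambda\tau^\beta\omega\{(t-\theta)/\tau\}$. For a small fixed $\lambda>0$ and all large $n$, this is a density, $\|w_n\|_{C^\beta}\le L$ and $n\int w_n^2/f\le1/2$. The total variation distance between $Q_n^{\otimes n}$ and $P^{\otimes n}$ is then at most $1/2$. By \eqref{eq:tripod}, for $0<\kappa\le1$ and $|t-\theta|\le\kappa\tau^\beta$,
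\[
D'(t;Q_n)=D'(t;P)+4\{2q(t)-1\}w_n(t)+O(\tau^{\beta+1})\ge\{4s\lambda-H\kappa-o(1)\}\tau^\beta .
\]
This is positive for small $\kappa$, so $d(\theta(Q_n),\theta)\ge\kappa\tau^\beta$. Under at least one of $P$ and $Q_n$, any estimator therefore errs by at least $\kappa\tau^\beta/2$ with probability at least $1/4$.
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Arcones, M. A., Chen, Z. and Gin\'e, E. (1994). Estimators related to U-processes with applications to multivariate medians: asymptotic normality. \textit{Annals of Statistics}, 22:1460--1477.
\item Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. \textit{Journal of the American Statistical Association}, 91:862--872.
\item Dai, X. and Lopez-Pintado, S. (2023). Tukey's depth for object data. \textit{Journal of the American Statistical Association}, 118:1760--1772.
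\item Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. \textit{Annals of Statistics}, 47:3360--3381.
\item Geenens, G., Nieto-Reyes, A. and Francisci, G. (2023). Statistical depth in abstract metric spaces. \textit{Statistics and Computing}, 33:46.
\item Gili, F., Jongbloed, G. and van der Vaart, A. (2024). Adaptive and efficient isotonic estimation in Wicksell's problem. \textit{Journal of Nonparametric Statistics}.
\item Gnettner, F., Yeon, H. and Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.
\item Golubev, G. K. and Levit, B. Y. (1998). Asymptotically efficient estimation in the Wicksell problem. \textit{Annals of Statistics}, 26:2407--2419.
\item Groeneboom, P. and Jongbloed, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. \textit{Annals of Statistics}, 23:1518--1542.
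\item Hirsch, M. W. (1976). \textit{Differential Topology}. Springer.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \textit{Annals of Statistics}, 18:191--219.
\item Newey, W. K., Hsieh, F. and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. \textit{Econometrica}, 72:947--962.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\item Virta, J. (2026). Spatial depth for data in metric spaces. \textit{Scandinavian Journal of Statistics}, 53:684--711. arXiv:2306.09740 (2023).
\item Zamanifarizhandi, V. and Virta, J. (2026). Metric Oja depth, new statistical tool for estimating the most central objects. \textit{Computational Statistics \& Data Analysis}, 224:108447.
\end{list}

\end{document}
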